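# Beyond a Fixed Neighborhood: Oracle Conditional Coverage without Logarithmic Loss via Multiscale Rank Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Localized conformal methods retain finite-sample marginal coverage, but their conditional coverage depends on a neighborhood size whose best value is unknown and changes with the covariate. For local-rank calibration on $m$ points, Li and He (2026) give an error bound that involves the least stable neighborhood in the sample and never falls below order $m^{-1/4}$. We propose multiscale local-rank (MLR) calibration, which uses the same scores and has no neighborhood size to choose. It is marginally valid under exchangeability. For i.i.d. data, its conditional coverage error at the realized test covariate is of the order of the best bias–variance tradeoff among all windows containing that point. Precisely, the ratio of the two has bounded moments of every order below two, uniformly over sample sizes and distributions. No stability assumption is needed, and no logarithm of $m$ appears. In dimension $p$, the method attains the rate $m^{-\beta(X)/(2\beta(X)+p)}$ for an unknown, spatially varying Hölder exponent and an arbitrary covariate distribution. We also show that no threshold rule can bound a moment of order above two, or obtain the same guarantee at a prescribed covariate value.

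## 1 Introduction

Conformal prediction turns a fitted score into a prediction set with marginal coverage under exchangeability [Vovk et al., 2005]. Informative sets cannot have distribution-free coverage conditional on a continuous covariate [Barber et al., 2021]. Localized methods therefore approximate conditional coverage by calibrating on observations near the test point [Guan, 2023, Hore and Barber, 2025].

The RLR-CHR method of Li and He [2026] ranks each score among its $k$ nearest neighbors in a scalar coordinate and then compares these ranks across the sample. Their main theorem bounds the conditional coverage error at the realized test covariate. A single $k$ serves the whole covariate space, and instability anywhere in the sample enters the bound at every point.

A more demanding benchmark is an oracle that picks the best window for each test point. Existing rules that imitate such an oracle point by point lose a logarithmic factor. Selecting the window from the calibration scores can also destroy marginal validity. In this paper, we show that both losses can be avoided.

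Our contributions are as follows:

- **Method.** MLR calibration flags the largest scores in a cell and halves the cell unless the flags resemble a Bernoulli sequence at all scales. It treats calibration and test points symmetrically.
- **Theory.** We prove marginal validity and a finite-sample oracle inequality for conditional coverage. Its benchmark is at most a constant times the bound of Li and He for every $k$ simultaneously, and can be polynomially smaller.
- **Optimality.** We prove lower bounds for the benchmark, for the range of moments, and for adaptation at a fixed covariate value.

### 1.1 Related work

For a given bandwidth $h$, Min et al. [2026] bound the conditional miscoverage of localized methods by $h+(mh^p)^{-1/2}$, up to logarithms. Conrad et al. [2026] obtain $h^\beta+(mh^p)^{-1/2}$ at fixed confidence for the realized randomly localized set. Both assume a design density bounded below, and the optimal rate requires tuning $h$ to the smoothness. Ohn [2026] determines minimax coverage rates for highest-density sets over a given Hölder class, including higher-order smoothness that we do not treat. Other work learns partitions from scores [Kim et al., 2024, Cabezas et al., 2025] or preserves validity after local model selection [Wang and Wang, 2026].

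The closest oracle inequality is that of Han et al. [2024], who select a look-back window under temporal drift using a benchmark of the same form as ours. Their bound holds at a fixed time, loses a logarithmic factor, and does not come with exact marginal coverage. Such factors are familiar from pointwise adaptive estimation [Lepski, 1990, Lepski et al., 1997, Goldenshluger and Nemirovski, 1997]. Cai and Low [2005, 2006] showed that they can disappear in adaptation over function classes when risk is averaged over a neighborhood or measured in probability. Our comparison is with the oracle for the individual distribution and test point.

Several ingredients are borrowed. Calibration within cells is Mondrian conformal prediction [Vovk et al., 2005]. Our scan statistic follows Dümbgen and Spokoiny [2001] and, for exceedance indicators, Liu and Li [2024]. Counting moderately extreme blocks is the idea behind higher criticism [Donoho and Jin, 2004]. Our use of noisy stopping thresholds comes from differential privacy [Dwork and Roth, 2014, Zhang et al., 2016].

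Section 2 describes the method, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Background

We condition on the training sample throughout. There are $m\ge1$ calibration pairs and one test pair $(X,Y)$. Fix $\alpha\in(0,1)$ and write

$$N=m+1,\qquad \bar\alpha=1-\alpha,\qquad \sigma=\sqrt{\alpha\bar\alpha}.$$

Each point carries two independent $\mathrm{Unif}(0,1)$ variables $\xi$ and $\zeta$. Its localization coordinate $Z$ is a fixed real function of its covariate and its $\xi$.

Li and He use a jittered logarithm of a fitted scale as $Z$. Their score $E(x,y)\in\{1,\dots,T\}$ has intervals as its sublevel sets in $y$. Let $\eta(k)$ be the largest Kolmogorov distance between the conditional score distributions of any of the $N$ points and any of its $k$ nearest neighbors. Let $\gamma$ be the largest conditional score atom. Assuming that both vanish, and under growth conditions on $k$ and $T$, their Theorem 2 bounds the conditional coverage error by

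$$O_{\mathbb P}\left(\eta(k)+\gamma+\sqrt{\frac{\log(T\vee2)}{k}}+\sqrt{\frac{k\log(m\vee2)}{m}}+\frac km\right).\tag{1}$$

We work with any score $V=V(X,Y,\zeta)$ whose conditional distribution functions $F(\cdot\mid x)$ are continuous. An integer score is covered by taking $V=E-\zeta$. This interpolates its distribution functions linearly and leaves their Kolmogorov distances unchanged.

### 2.2 The proposed MLR approach

#### 2.2.1 Cells and flags

Sort the $N$ points by $Z$, breaking ties by $\xi$. Let $V_i$ and $F_i$ be the score and its conditional distribution function at position $i$. Let $\iota$ be the position of the test point.

Put $l^*=\lfloor\log_2N\rfloor$. The *cells* of level $l\in\{0,\dots,l^*\}$ are the sets of integers

$$I=\{i:(a-1)N2^{-l}<i\le aN2^{-l}\},\qquad a=1,\dots,2^l.$$

They form a binary tree. Write $\nu_I=N2^{-l}$ and $b_I=\lfloor\nu_I\rfloor$, so that

$$\nu_I/2\le b_I\le|I|\le b_I+1\le2\nu_I.$$

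Let $I^\circ$ consist of the first $b_I$ positions of $I$. Let $\mathcal C_d(I)$ be the set of $2^d$ cells lying $d$ levels below $I$.

The *flag vector* $w^I\in\{0,1\}^I$ marks the $\lfloor\alpha|I|\rfloor$ largest scores in $I$.

#### 2.2.2 A multiscale test on the flags

For $w\in\{0,1\}^I$ and a cell $B\subseteq I$, let $S_B(w)=\sum_{j\in B^\circ}w_j$. Let $G_{b,a}(s)=\mathbb P\{\mathrm{Bin}(b,a)\ge s\}$. With $b$ denoting the common value of $b_B$ on $\mathcal C_d(I)$, define

$$H^{\rm scan}_d(I;w)=\max_{B\in\mathcal C_d(I)}\frac{|S_B(w)-\alpha b|}{\sqrt{\nu_B}},$$

$$H^{\rm count}_d(I;w)=2^{-d/2}\max_{s}\Big|\#\{B\in\mathcal C_d(I):S_B(w)\ge s\}-2^dG_{b,\alpha}(s)\Big|.$$

Taking the maximum over all available depths $d\ge0$, set

$$H(I;w)=\max_d\frac{H^{\rm scan}_d(I;w)\vee H^{\rm count}_d(I;w)}{1+d},\qquad H(I)=H(I;w^I).$$

The scan detects a large coverage error on one block. Its tolerance has to grow with depth, which is the usual source of logarithmic loss. The count detects smaller errors that affect many blocks. The fraction of blocks escaping both tests turns out to be summable over depths.

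#### 2.2.3 Local-rank calibration

**Algorithm 1** (MLR calibration).

1. Draw independent standard exponential variables $\varepsilon_l$, and set $\tau_l=80/\sigma+\varepsilon_l$ for $0\le l<l^*$.
2. For a candidate $v$ distinct from the calibration scores, place the score $v$ at position $\iota$.
3. Descend from the root. Stop at a cell $I$ of level $l$ if $l=l^*$ or $H(I)\le\tau_l$, and otherwise continue to both children. Call the stopping cells *leaves*.
4. Accept $v$ if position $\iota$ is not flagged in its leaf.
5. Let $\hat v\in(-\infty,\infty]$ be the supremum of the accepted candidates. Return $\widehat C(X)=\{y:V(X,y,\zeta)\le\hat v\}$.

Only cells containing $\iota$ matter, and each has at most two flag vectors as $v$ varies. Thus $O(\log N)$ evaluations of $H$ suffice. With the scores of Li and He, the output is an interval.

## 3 Theoretical results

We begin with marginal validity.

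**Theorem 1.** *If the $N$ pairs are exchangeable and their scores are almost surely distinct, then $\mathbb P\{Y\in\widehat C(X)\}\ge1-\alpha$.*

Let $\mathcal D$ contain the calibration data and all auxiliary variables except the test point's $\zeta$. For i.i.d. data, the conditional coverage error is

$$\Delta:=\big|\mathbb P\{Y\in\widehat C(X)\mid X,\mathcal D\}-\bar\alpha\big|=|F_\iota(\hat v)-\bar\alpha|.$$

Define the oracle error at position $i$, and its version for centered windows, by

$$\rho_i=\min_{W\ni i}\Big\{\max_{j\in W}\|F_j-F_i\|_\infty+\frac1{\sqrt{|W|}}\Big\},\qquad
\rho_i^{\rm c}=\min_{0\le k\le m}\Big\{\max_{|j-i|\le k}\|F_j-F_i\|_\infty+\frac1{\sqrt{k+1}}\Big\}.$$

Here $W$ ranges over all intervals of positions containing $i$. Write $\rho=\rho_\iota$ and $\rho^{\rm c}=\rho_\iota^{\rm c}$.

**Theorem 2.** *Assume that the pairs are i.i.d. and that each $F(\cdot\mid x)$ is continuous.*

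*(a) For every $0<r<2$,*

$$\mathbb E\big[(\Delta/\rho)^r\big]\le C(\alpha,r).$$

*In particular, $\Delta=O_{\mathbb P}(\rho)$.*

*(b) For every event $A$ of positive probability determined by the $N$ covariates and the variables $\xi$,*

$$\mathbb E\big[(\Delta/\rho^{\rm c})^2\mid A\big]\le C(\alpha)\log^8\frac{e}{\mathbb P(A)}.$$

*The constants do not depend on $m$, the score, the coordinate, or the distribution.*

A bound on the average of $\Delta$ could hide poor accuracy in easy regions behind the errors made in hard ones. Theorem 2 instead compares each test point with its own oracle. Part (b) applies to any subpopulation, which the algorithm need not know, at a cost depending only on its probability.

The next result makes the comparison with (1) explicit.

**Corollary 1.** *For i.i.d. data and the score and coordinate of Li and He, with no condition on $\eta$, $\gamma$ or $T$,*

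$$\Delta=O_{\mathbb P}\Big(\min_{1\le k\le m}\big\{\eta(k)+k^{-1/2}\big\}\Big).$$

*The interval $\{y:E(X,y)\le\lceil\hat v\rceil\}$, which does not use the test point's $\zeta$, is also marginally valid. Its conditional coverage lies in $[\bar\alpha-\Delta,\ \bar\alpha+\Delta+\gamma]$.*

**Remark 1.** The expression in (1) is at least of order $(\log m/m)^{1/4}$ for every $k$. Corollary 1 gives $m^{-1/2}$ when the score distribution does not depend on the covariate. Theorem 2 gives that rate on any interval of the coordinate that has fixed probability and a constant score distribution, whatever happens elsewhere.

**Corollary 2.** *Assume the conditions of Theorem 2, and let the covariate distribution be arbitrary.*

*(a) Suppose $Z=g(X)$, and $F(\cdot\mid x)$ is a function of $g(x)$ with total variation at most $M$ in the norm $\|\cdot\|_\infty$. Then $\Delta=O_{\mathbb P}\big((M/m)^{1/3}+m^{-1/2}\big)$.*

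*(b) Let $X\in[0,1)^p$, and form $Z$ by interleaving the binary digits of its coordinates. Suppose that measurable functions $L\ge0$ and $0<\beta\le1$ satisfy*

$$\|F(\cdot\mid x')-F(\cdot\mid x)\|_\infty\le L(x)\|x'-x\|_\infty^{\beta(x)}\quad\text{for all }x,x'.$$

*Then, with constants depending only on $\alpha$ and $p$,*

$$\Delta=O_{\mathbb P}\Big(L(X)^{\frac{p}{2\beta(X)+p}}\,m^{-\frac{\beta(X)}{2\beta(X)+p}}+m^{-1/2}\Big).$$

For constant $L$ and $\beta$, part (b) gives the rate that Conrad et al. [2026] obtain with a tuned bandwidth and a design density bounded below. Here neither is needed, and the exponent may vary. Part (b) also shows that a single fixed coordinate can capture score variation that a fitted scale misses, a difficulty raised by Li and He.

We finally turn to lower bounds. A *threshold rule* is any possibly randomized choice of $\hat v$ from the calibration data and $X$, whether or not it is marginally valid.

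**Theorem 3.** *Let $Z=X\sim\mathrm{Unif}[0,1]$ and $V=Y$. There is $c=c(\alpha)>0$ such that the following hold for every threshold rule. All distributions below have continuous $F(\cdot\mid x)$.*

*(a) Partition $[0,1]$ into intervals of length at least $1/m$, and let $\ell(x)$ be the length of the interval containing $x$. If $F(\cdot\mid x)$ is constant on each interval, then $\mathbb E[\rho^2\mid X]\le1/(m\ell(X))$. For some such distribution,*

$$\mathbb P\big\{\Delta\ge c\,(m\ell(X))^{-1/2}\big\}\ge1/4.$$

*(b) For each $2\le t\le\sqrt m$, some distribution satisfies $\mathbb P\{\Delta\ge ct\rho\}\ge1/(8t^2)$. Hence no threshold rule satisfies Theorem 2(a) with $r>2$.*

*(c) For each $x\in[0,1]$ and all large $m$, some distribution satisfies*

$$\mathbb P\big\{\Delta\ge c\sqrt{\log\log m}\;\rho\ \big|\ X=x\big\}\ge1/4.$$

## 4 Conclusion

MLR calibration keeps finite-sample marginal coverage and matches, up to a factor bounded in probability, an oracle that chooses a separate window for each test point. Theorem 3 shows that the randomness of the test covariate is essential and that the moment exponent two is critical.

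The constant $80$ in Algorithm 1 was chosen for the proof and is conservative. We report no experiments and make no claim about performance at moderate sample sizes. The endpoint $r=2$ in Theorem 2(a) and the best dependence on $\mathbb P(A)$ in Theorem 2(b) remain open. Our oracle also does not exploit smoothness beyond Lipschitz continuity.

## A Technical details and proofs

### A.1 Setup and notation

For Theorem 2, condition on the sorted list of covariates and variables $\xi$. Then the $F_i$ are fixed and the sorted scores are independent. The sorting permutation is uniform and independent of these scores, so $\iota$ is uniform on $\{1,\dots,N\}$. The lemmas below are stated under this conditioning. Constants $c,C>0$ depend only on $\alpha$ and may change between occurrences.

Represent the scores as $V_i=F_i^{-1}(U_i)$ with independent uniform $U_i$, so that $V_i\le q$ exactly when $U_i\le F_i(q)$. Define

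$$D(A)=\sup_{0\le u\le1}\big|\#\{j\in A:U_j\le u\}-u|A|\big|,\qquad
\Psi_B(a)=\#\{j\in B^\circ:U_j>1-a\}.$$

The function $D$ is subadditive over disjoint sets, and $|\Psi_B(a)-ab_B|\le D(B)+1$ for $a\in[0,1]$.

We use the DKW inequality [Massart, 1990]: the empirical distribution function of $n$ i.i.d. real variables differs from their distribution function by more than $x/\sqrt n$ in supremum norm with probability at most $2e^{-2x^2}$. For a cell $B$, it gives

$$\mathbb P\{D(B)>x\sqrt{\nu_B}\}\le2e^{-x^2}.\tag{2}$$

Let $\omega(W)=\max_{j,j'\in W}\|F_j-F_{j'}\|_\infty$. Call a cell *quiet* if $\omega(I)\le2\nu_I^{-1/2}$. Cells of level $l^*$ are quiet, and so are descendants of quiet cells. The maximal quiet cells therefore form a deterministic partition $\mathcal B$. Let $B(i)$ be its member containing $i$.

Let $\hat v_i$ be the output of Algorithm 1 when position $i$ is treated as the test point, and put $\Delta_i=|F_i(\hat v_i)-\bar\alpha|$. Let $\mathcal L_i$ be the set of cells that are the leaf of $i$ for some candidate score at $i$. From now on, $w^I$ and $H(I)$ refer to the true scores.

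For $i\in I$, let $q_{I,i}$ be the $\lceil\bar\alpha|I|\rceil$-th smallest element of $\{V_j:j\in I\setminus\{i\}\}\cup\{\infty\}$. Let $q_I$ be the same order statistic of $\{V_j:j\in I\}$. Writing $w(q)=(\mathbf 1\{V_j>q\})_{j\in I}$, we have $w^I=w(q_I)$.

Finally, with empty maxima equal to zero, set

$$R_i^{\downarrow}=\sqrt{\nu_{B(i)}}\max_{I\in\mathcal L_i,\ I\subseteq B(i)}|F_i(q_{I,i})-\bar\alpha|,\qquad
R_i^{\uparrow}=\sqrt{\nu_{B(i)}}\max_{I\in\mathcal L_i,\ I\supsetneq B(i)}|F_i(q_{I,i})-\bar\alpha|.$$

These measure the costs of stopping too late and too early.

### A.2 Finite-sample validity

*Proof of Theorem 1.* Run the descent with the true test score. The leaves partition the positions, and at most $\sum_I\lfloor\alpha|I|\rfloor\le\alpha N$ points are flagged in their leaves. Given the thresholds, the construction is permutation-equivariant. The test point is therefore flagged with probability at most $\alpha$. When it is not flagged, its score is accepted and is at most $\hat v$. □

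### A.3 Auxiliary lemmas

**Lemma 1.** *The following hold almost surely.*

*(a) $\Delta_i\le\nu_{B(i)}^{-1/2}(R_i^\downarrow\vee R_i^\uparrow)$.*

*(b) Replacing one score changes $H(I)$ by at most $1$. Also, $H(I;w(q_{I,i}))\le H(I)+1$.*

*(c) For $q\in\{q_I,q_{I,i}\}$ and all $j\in I$,*

$$|F_j(q)-\bar\alpha|\le\omega(I)+\frac{D(I)+2}{|I|}.$$

*Proof.* A candidate $v$ at position $i$ is unflagged in $I$ exactly when $v<q_{I,i}$. Hence $\hat v_i$ lies between the minimum and the maximum of $q_{I,i}$ over $I\in\mathcal L_i$. Monotonicity of $F_i$ gives (a).

Replacing one score moves at most one flag, and $w(q_{I,i})$ differs from $w^I$ in at most one entry. In either case, each $S_B$ and each count $\#\{B\in\mathcal C_d(I):S_B\ge s\}$ changes by at most $1$. This gives (b).

For (c), the number of scores in $I$ that are at most $q$ is $\lceil\bar\alpha|I|\rceil$ or one more, so it is within $2$ of $\bar\alpha|I|$. It also equals $\#\{j'\in I:U_{j'}\le F_{j'}(q)\}$, which is within $|I|\omega(I)+D(I)$ of $|I|F_j(q)$. □

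**Lemma 2.** *Let $\Gamma_i=\nu_{B(i)}^{-1/2}/\rho_i$. Then $\#\{i:\Gamma_i>t\}\le192N/t^2$ for $t\ge1$. Moreover, $\nu_{B(i)}^{-1/2}\le2\rho_i^{\rm c}$ for every $i$.*

*Proof.* Call an interval $W$ *flat* if $\omega(W)\le|W|^{-1/2}$. Singletons are flat, subintervals of flat intervals are flat, and a cell inside a flat interval is quiet.

Partition the positions from left to right into flat intervals $J_1,J_2,\dots$, each as long as possible. No flat interval meets both $J_a$ and $J_{a+2}$, since it would contain $J_{a+1}$ and the next position. A flat interval meeting $J_a$ therefore has length at most $\Lambda_a=|J_{a-1}|+|J_a|+|J_{a+1}|$, where missing terms are zero.

Let $i\in J_a$. A window attaining $\rho_i$ has length at least $\rho_i^{-2}$ and satisfies $\omega\le2\rho_i$. It contains a flat interval around $i$ of length $\max\{1,\lfloor\rho_i^{-2}/4\rfloor\}\ge\rho_i^{-2}/8$. Thus $\rho_i^{-2}\le8\Lambda_a$.

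If $\Gamma_i>t$, then $\nu_{B(i)}<\rho_i^{-2}/t^2\le N$, so $B(i)$ has a parent $P$. It satisfies $|P|\le4\nu_{B(i)}\le32\Lambda_a/t^2$. Since $P$ is not quiet, it is not contained in $J_a$. Hence $i$ is among the first or last $32\Lambda_a/t^2$ positions of $J_a$. Summing over $a$ and using $\sum_a\Lambda_a\le3N$ proves the first claim.

The second claim is immediate if $B(i)$ is the root. Otherwise let $P$ be its parent and fix $k$. If $k+1\le|P|$, then $(k+1)^{-1/2}\ge\nu_{B(i)}^{-1/2}/2$. If $k+1>|P|$, the centered window contains $P$, so its discrepancy is at least $\omega(P)/2>(2\nu_{B(i)})^{-1/2}$. □

**Lemma 3.** *Let $I_0\supset I_1\supset\dots\supset I_{j^*}$ be cells of consecutive levels, with $I_0$ quiet and $I_{j^*}$ of level $l^*$. For $1\le j\le j^*$,*

$$\mathbb P\{H(I_n)>75/\sigma\text{ for all }0\le n<j\}\le2\cdot8^{-j}.$$

*Proof.* **Step 1: independent summaries.** For a cell $A$, let $a_A^\pm$ be $\alpha\pm40\nu_A^{-1/2}$, truncated to $[0,1]$. Let $\Xi(A)$ be the smallest $x$ such that, for all depths $d$, all $B\in\mathcal C_d(A)$, all $s$, and both $a=a_A^\pm$,

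$$D(B)\le x\sqrt{(1+d)\nu_B},\qquad
\Big|\#\{B'\in\mathcal C_d(A):\Psi_{B'}(a)\ge s\}-2^dG_{b_B,a}(s)\Big|\le x\sqrt{(1+d)2^d}.$$

At each depth, the $\Psi_{B'}(a)$ are i.i.d. binomial variables. By (2) and the DKW inequality, for $x\ge2$,

$$\mathbb P\{\Xi(A)>x\}\le\sum_{d\ge0}\Big(2^{d+1}e^{-x^2(1+d)}+4e^{-2x^2(1+d)}\Big)\le3e^{-x^2}.$$

Consequently $\mathbb Ee^{\Xi(A)^2/2}\le e^2+3e^{-2}<8$. The sets $A_k=I_{k-1}\setminus I_k$ are disjoint cells, so the variables $\Xi_k=\Xi(A_k)$ are independent.

**Step 2: a deterministic bound.** Fix $n<j^*$ and put $I=I_n$. We claim that $H(I)\le75/\sigma$ whenever

$$\Xi_{n+h}\le3\sqrt h\quad\text{for all }1\le h\le j^*-n.\tag{3}$$

Let $B\in\mathcal C_d(I)$ and $b=b_B$. If $B\subseteq A_{n+h}$, then

$$D(B)\le3\sqrt{h(1+d-h)\nu_B}\le1.5(1+d)\sqrt{\nu_B}.$$

Otherwise $B=I_{n+d}$, which is the union of the cells $A_{n+d+k}$, $k\ge1$, and at most two further positions. Since $\sum_{k\ge1}\sqrt k\,2^{-k/2}<4.5$,

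$$D(B)\le2+3\sqrt{\nu_B}\sum_{k\ge1}\sqrt{d+k}\,2^{-k/2}\le16(1+d)\sqrt{\nu_B}.$$

The last bound thus holds in both cases. Apply it to $B=I$. Since $I$ is quiet, Lemma 1(c) gives $|F_i(q_I)-\bar\alpha|\le38\nu_I^{-1/2}$ for all $i\in I$. For all cells $B\subseteq A\subseteq I$, it follows that

$$\Psi_B(a_A^-)\le S_B(w^I)\le\Psi_B(a_A^+).\tag{4}$$

Taking $A=I$ in (4) gives

$$|S_B(w^I)-\alpha b|\le D(B)+1+40\sqrt{\nu_B}\le57(1+d)\sqrt{\nu_B}.$$

This bounds the scan statistic.

For the count statistic, Pinsker's inequality and the bound $\mathrm{KL}\le\chi^2$ for Bernoulli distributions give

$$\|G_{b,a}-G_{b,\alpha}\|_\infty\le|a-\alpha|\sqrt{b/2}\,/\sigma.$$

For $a=a^\pm_{A_{n+h}}$ with $h\le d$, this is at most $29\cdot2^{-(d-h)/2}/\sigma$. The set $\mathcal C_d(I)$ consists of $I_{n+d}$ and of $2^{d-h}$ cells in each $A_{n+h}$, $1\le h\le d$. Applying (4) within each $A_{n+h}$ yields

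$$2^{d/2}H_d^{\rm count}(I;w^I)\le1+\sum_{h=1}^d2^{(d-h)/2}\Big(1.5(1+d)+\frac{29}\sigma\Big)\le\frac{75}\sigma(1+d)2^{d/2}.$$

Here we used $\sum_{h\ge1}2^{-h/2}<2.42$ and $\sigma\le1/2$. The claim follows.

**Step 3: repeated failures.** On the event in the lemma, (3) fails for every $n<j$. So for each such $n$ there is $k>n$ with $k-n<\Xi_k^2/9$. A given $k$ serves at most $(\Xi_k^2/9-(k-j)_+)_+$ values of $n$. Therefore

$$\sum_k\big(\Xi_k^2-9(k-j)_+\big)_+\ge9j.$$

By independence and the exponential Markov inequality, this has probability at most

$$e^{-9j/2}\,8^j\prod_{h\ge1}\big(1+8e^{-9h/2}\big)\le2\cdot8^{-j}.\qquad\square$$

**Lemma 4.** *For every $i$, $\mathbb E(R_i^\downarrow)^2\le C$.*

*Proof.* Let $B(i)=I_0\supset I_1\supset\cdots$ be the cells containing $i$ from $B(i)$ downward. If $I_j\in\mathcal L_i$, then some candidate causes all $I_n$ with $n<j$ to be split. By Lemma 1(b), $H(I_n)>80/\sigma-1>75/\sigma$ for these $n$. Lemma 3 gives $\mathbb P(I_j\in\mathcal L_i)\le2\cdot8^{-j}$.

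By Lemma 1(c),

$$\sqrt{\nu_{B(i)}}\,|F_i(q_{I_j,i})-\bar\alpha|\le2+2^{1+j/2}\,\frac{D(I_j)+2}{\sqrt{\nu_{I_j}}}.$$

By (2), the right side has fourth moment at most $C4^j$. The Cauchy–Schwarz inequality now gives $\mathbb E(R_i^\downarrow)^2\le C\sum_{j\ge0}(4^j8^{-j})^{1/2}\le C$. □

Leaves obtained from different test positions and candidates need not be disjoint. The random thresholds control their total size.

**Lemma 5.** *Let $\mathcal L$ be the set of cells in $\bigcup_i\mathcal L_i$ with level less than $l^*$. Then $\mathbb E\sum_{I\in\mathcal L}\nu_I\le e^2N$. If $I\in\mathcal L$ has level $l$, then*

$$H(I;w(q_{I,i}))\le\tau_l+2\quad\text{for all }i\in I.\tag{5}$$

*Proof.* Let $\mathcal E_I$ be the event that $H(I')>\tau_{l'}-1$ for every strict ancestor $I'$ of $I$, where $l'$ is the level of $I'$. By Lemma 1(b), $I\in\mathcal L$ implies both $\mathcal E_I$ and $\tau_l\ge H(I)-1$. The same lemma then gives (5).

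The threshold $\tau_l$ is independent of the scores and of the other thresholds. It satisfies $\mathbb P(\tau_l\ge x-1)\le e^2\,\mathbb P(\tau_l\ge x+1)$ for all $x$. Hence

$$\mathbb P(I\in\mathcal L)\le e^2\,\mathbb P\big(\mathcal E_I\cap\{H(I)\le\tau_l-1\}\big).$$

The event on the right cannot hold for both a cell and one of its strict ancestors. The cells for which it holds are thus disjoint, and their values $\nu_I$ sum to at most $N$. □

**Lemma 6.** *There are $n_0,c>0$, depending only on $\alpha$, with the following property. If $d\wedge b\ge n_0$ and $a=\alpha+b^{-1/2}$, then $a<1$ and some integer $s$ satisfies*

$$G_{b,a}(s)\ge2^{-d/8},\qquad G_{b,\alpha}(s)\le e^{-c\sqrt{d\wedge b}}\,G_{b,a}(s).$$

*Proof.* Put $u=c_1\sqrt{d\wedge b}$, $s=\lceil ba+u\sqrt b\rceil$ and $a'=a+(u+1)/\sqrt b$. For small $c_1$ and large $n_0$, we have $a'\le(1+\alpha)/2$, and hence $a(1-a)\ge\sigma^2/2$.

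Chebyshev's inequality gives $G_{b,a'}(s)\ge3/4$. Changing measure and applying Cauchy–Schwarz,

$$\frac9{16}\le G_{b,a}(s)\Big(1+\frac{(a'-a)^2}{a(1-a)}\Big)^b\le G_{b,a}(s)\exp\Big(\frac{4c_1^2d+4}{\sigma^2}\Big).$$

This proves the first inequality for small $c_1$ and large $n_0$.

At any $k\ge s$, the log-likelihood ratio of $\mathrm{Bin}(b,a)$ to $\mathrm{Bin}(b,\alpha)$ equals

$$b\,\mathrm{KL}(a\|\alpha)+(k-ba)(\operatorname{logit}a-\operatorname{logit}\alpha).$$

The derivative of the logit is at least $4$, so this is at least $4u$. The second inequality follows. □

**Lemma 7.** *For all $K>0$,*

$$\frac1N\sum_{i=1}^N\mathbb P(R_i^\uparrow>K)\le C\exp(-cK^{1/4}).$$

*Proof.* We may assume that $K\ge16$ and $d_0:=\lfloor\sqrt K/3\rfloor\ge n_0$. Write $\mathcal Q(I)=\{q_{I,i}:i\in I\}$. If $R_i^\uparrow>K$, there are $I\in\mathcal L$ strictly containing $B=B(i)$ and $q\in\mathcal Q(I)$ such that $|F_i(q)-\bar\alpha|>K\nu_B^{-1/2}$.

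We treat the case $F_i(q)<\bar\alpha$. The other case follows on replacing $(w,\alpha,U_j)$ by $(1-w,\bar\alpha,1-U_j)$, since $H$ is unchanged when $w$ and $\alpha$ are both complemented.

Call $B\in\mathcal B$ *bad at $q$* if

$$1-F_j(q)\ge\alpha+(K-2)\nu_B^{-1/2}\quad\text{for all }j\in B.$$

Members of $\mathcal B$ are quiet. It therefore suffices to bound the expected number of positions in cells $B$ that are bad at some $q\in\mathcal Q(I)$, for some $I\in\mathcal L$ with $I\supsetneq B$. A bad cell has $\nu_B\ge(K-2)^2$, so $b_B\ge d_0$.

**Step 1: concentration uniformly in $q$.** Fix a cell $I$ and a depth $d$ with $d\wedge b\ge d_0$, where $b$ is the block length at that depth. Take $a$ and $s$ from Lemma 6, and put $g=G_{b,a}(s)$.

The set of cells in $\mathcal C_d(I)$ that are bad at $q$ is deterministic and shrinks as $q$ increases. There is thus a deterministic enumeration $B_1,\dots,B_{2^d}$ of $\mathcal C_d(I)$ in which each of these sets is an initial segment. Let $\Omega(I,d)$ be the event that

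$$\#\{k\le M:\Psi_{B_k}(a)\ge s\}\ge Mg-2^{5d/8}\quad\text{for all }M\le2^d.$$

By Kolmogorov's maximal inequality, it fails with probability at most $2^{-d/4}$.

**Step 2: discarding irregular cells.** Let $B\in\mathcal B$ have level $l$ and $b_B\ge d_0$. Write $B^{(d)}$ for its ancestor $d$ levels up. Call $B$ *regular* if

- $D(B)\le K\sqrt{\nu_B}/4$;
- $\tau_{l-d}+2\le d\vee d_0$ for $1\le d\le l$;
- $\Omega(B^{(d)},d)$ holds for $d_0\le d\le l$.

The probability that $B$ is irregular is at most

$$2e^{-K^2/16}+e^{80/\sigma+2}\sum_{d\ge1}e^{-(d\vee d_0)}+\sum_{d\ge d_0}2^{-d/4}\le Ce^{-c\sqrt K}.$$

Irregular cells therefore contain at most $CNe^{-c\sqrt K}$ positions in expectation.

**Step 3: the scan excludes small depths.** Suppose $B$ is regular, $I=B^{(d)}\in\mathcal L$ with $d\ge1$, and $B$ is bad at $q\in\mathcal Q(I)$. Then

$$S_B(w(q))-\alpha b_B\ge(K-2)b_B\nu_B^{-1/2}-D(B)-1\ge(K/4-2)\sqrt{\nu_B}\ge K\sqrt{\nu_B}/8.$$

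By (5), $K/8\le(1+d)(d\vee d_0)$. If $d<d_0$, the right side is at most $d_0^2\le K/9$, a contradiction. Hence $d\ge d_0$. By regularity, $\Omega(I,d)$ holds, and (5) gives $H(I;w(q'))\le d$ for all $q'\in\mathcal Q(I)$.

**Step 4: the count controls large depths.** Fix $I\in\mathcal L$ and $d$ for which the situation of Step 3 occurs. Choose $q\in\mathcal Q(I)$ with the largest number $M$ of bad cells in $\mathcal C_d(I)$. These are $B_1,\dots,B_M$, and they include every cell of $\mathcal C_d(I)$ that is bad at any element of $\mathcal Q(I)$.

Since $(K-2)\nu_{B_k}^{-1/2}\ge b^{-1/2}$, we have $S_{B_k}(w(q))\ge\Psi_{B_k}(a)$ for $k\le M$. Therefore

$$Mg-2^{5d/8}\le\#\{B\in\mathcal C_d(I):S_B(w(q))\ge s\}\le2^dG_{b,\alpha}(s)+d(1+d)2^{d/2}.$$

Dividing by $2^dg$ and using Lemma 6,

$$M2^{-d}\le e^{-c\sqrt{d\wedge b}}+2^{-d/4}+d(1+d)2^{-3d/8}\le Ce^{-c\sqrt{d\wedge b}}.$$

The $M$ cells contain at most $2\nu_IM2^{-d}$ positions.

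For fixed $I$, different depths have different values of $b$, so each value of $d\wedge b$ occurs at most twice. The contribution of $I$ is thus at most

$$C\nu_I\sum_{n\ge d_0}e^{-c\sqrt n}\le C\nu_I\exp(-cK^{1/4}).$$

Summing over $I\in\mathcal L$, applying Lemma 5, and adding the bound from Step 2 completes the proof. □

### A.4 Proofs of the main results

#### A.4.1 Proof of Theorem 2

For (a), Lemma 1(a) gives

$$(\Delta_i/\rho_i)^r\le\Gamma_i^r\big\{(R_i^\downarrow)^r+(R_i^\uparrow)^r\big\}.$$

Choose $r'\in(r,2)$. The $\Gamma_i$ are deterministic under our conditioning, and Lemma 2 bounds $N^{-1}\sum_i\Gamma_i^{r'}$ by a constant depending only on $r'$. By Lemma 4, $N^{-1}\sum_i\Gamma_i^r\,\mathbb E(R_i^\downarrow)^r$ is then bounded. By Hölder's inequality,

$$\frac1N\sum_i\Gamma_i^r\,\mathbb E(R_i^\uparrow)^r\le\Big(\frac1N\sum_i\Gamma_i^{r'}\Big)^{r/r'}\Big(\frac1N\sum_i\mathbb E(R_i^\uparrow)^{rr'/(r'-r)}\Big)^{1-r/r'}.$$

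The last factor is bounded by Lemma 7. Since $\iota$ is uniform and independent of the sorted scores, averaging over the covariates proves (a).

For (b), Lemmas 1(a) and 2 give $\Delta/\rho^{\rm c}\le2(R_\iota^\downarrow\vee R_\iota^\uparrow)$. The event $A$ depends only on the sorted list and the sorting permutation. Lemma 4 therefore gives $\mathbb E[(R_\iota^\downarrow)^2\mathbf 1_A]\le C\,\mathbb P(A)$. By Lemma 7,

$$\mathbb E[(R_\iota^\uparrow)^2\mathbf 1_A]\le\int_0^\infty2K\min\big\{\mathbb P(A),Ce^{-cK^{1/4}}\big\}\,dK\le C\,\mathbb P(A)\log^8\frac e{\mathbb P(A)}.\qquad\square$$

#### A.4.2 Proofs of the corollaries

*Proof of Corollary 1.* The test point and its $k$ nearest neighbors occupy $k+1$ consecutive positions. Hence $\rho\le\eta(k)+k^{-1/2}$ for every $k$, and Theorem 2(a) applies.

Since $E=\lceil V\rceil$, the second interval contains $\widehat C(X)$. Its conditional coverage is $F_\iota(\lceil\hat v\rceil)$, which exceeds $F_\iota(\hat v)$ by at most $\gamma$. □

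We will use the following fact. If $Q$ is a covariate set determined by $X$, contains $X$, and has probability $\pi>0$, then the number $N_Q$ of the $N$ covariates lying in $Q$ satisfies

$$\mathbb E[1/N_Q\mid X]=\mathbb E\frac1{1+\mathrm{Bin}(m,\pi)}\le\frac1{m\pi}.\tag{6}$$

*Proof of Corollary 2.* For (a), we may assume $0<M\le N$, since $\rho=N^{-1/2}$ when $M=0$ and $\rho\le1$ always. Cut the positions into intervals with lengths in $[k,2k)$. Their values of $\omega$ sum to at most $M$, so $\mathbb E\rho\le2kM/N+k^{-1/2}$. Take $k=N\wedge\lceil(N/M)^{2/3}\rceil$ and apply Theorem 2(a).

For (b), the points in any dyadic cube occupy consecutive positions. Let $Q_n(x)$ be the dyadic cube of side $2^{-n}$ containing $x$, and fix $\delta\in(0,1)$. The maximal dyadic cubes whose probability is less than $\delta$ times their volume are disjoint, so their union has probability at most $\delta$. Outside this union, $Q_n(x)$ has probability at least $\delta2^{-np}$ for every $n$.

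Write $L=L(X)$ and $\beta=\beta(X)$. Put $h=1\wedge(mL^2)^{-1/(2\beta+p)}$, and choose $n$ with $h/2<2^{-n}\le h$. Using the window given by $Q_n(X)$, together with (6) and Markov's inequality, we obtain

$$\rho\le Lh^\beta+2^{p/2}\delta^{-1}(mh^p)^{-1/2}$$

with probability at least $1-2\delta$. Both $Lh^\beta$ and $(mh^p)^{-1/2}$ are at most the stated rate. Theorem 2(a) completes the proof. □

#### A.4.3 Proof of Theorem 3

We use two-point comparisons [Tsybakov, 2009] and a mixture over scales, as in adaptive testing [Spokoiny, 1996].

Let $\theta_0=(\alpha\wedge\bar\alpha)/2$. For $0\le\theta\le\theta_0$, let $F^\theta$ spread mass $\bar\alpha+\theta$ uniformly on $[0,1]$ and mass $\alpha-\theta$ uniformly on $(1,2]$. Then

$$F^\theta(v)-F^0(v)=\theta(1-|v-1|)_+,\qquad\mathrm{KL}(F^\theta\|F^0)\le\chi^2(F^\theta\|F^0)=\theta^2/\sigma^2.$$

If $|F^0(v)-\bar\alpha|<\theta/4$, then $|v-1|<1/8$. Consequently

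$$|F^0(v)-\bar\alpha|<\theta/4\quad\Longrightarrow\quad|F^\theta(v)-\bar\alpha|\ge\theta/4.\tag{7}$$

Consider two models that differ only on an interval of length $\ell\ge1/m$, where they use $F^0$ and $F^\theta$ with $\theta=\theta_0(m\ell)^{-1/2}$. The divergence between their calibration samples is at most $\theta_0^2/\sigma^2\le1/4$, so the total variation distance is less than $1/2$. By (7), for each $x$ in that interval, the average over the two models satisfies

$$\operatorname{ave}\,\mathbb P\{\Delta\ge\theta/4\mid X=x\}\ge1/4.\tag{8}$$

**Part (a).** The bound on $\rho$ follows from (6). On each interval of the partition, choose independently and with equal probability between $F^0$ and $F^\theta$, where $\theta=\theta_0(m\ell)^{-1/2}$. Condition on $X$ and on the choices for the intervals not containing $X$, and apply (8). The claimed inequality holds on average over the choices, and hence for one of them.

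**Part (b).** Let $\theta=\theta_0t/\sqrt m$. Use $F^\theta$ on $[0,z]$ and $F^0$ on $(z,1]$, where $z=1/2$ or $z=1/2+t^{-2}$. For $x$ between these two values, the constant piece containing $x$ has length at least $1/2$ in both models. By (6), $\rho\le4/\sqrt m$ with conditional probability at least $7/8$.

Together with (8), this gives $\Delta\ge\theta_0t\rho/16$ with average conditional probability at least $1/8$. Integrating over such $x$ proves the bound for one of the two models. Taking $t=\sqrt m$ shows that the worst-case $r$-th moment diverges when $r>2$.

**Part (c).** Condition on $X=x$. Put $J=\lfloor\frac14\log_2m\rfloor$ and $K^2=\frac12\log J$. Choose nested intervals $Q_1\supset\dots\supset Q_J$ in $[0,1]$ that contain $x$ and have lengths $4^{-j}$. Let $\theta_j=K\sigma2^j/\sqrt m$ for $1\le j\le J$, which is at most $\theta_0$ for large $m$. Model $P_0$ uses $F^0$ everywhere. Model $P_j$ uses $F^{\theta_j}$ on $Q_j$ and $F^0$ elsewhere.

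The likelihood ratios $\lambda_j$ of the calibration sample under $P_j$ relative to $P_0$ satisfy

$$\mathbb E_0[\lambda_j\lambda_k]=\big(1+K^22^{-|j-k|}/m\big)^m\le1+2^{-|j-k|}e^{K^2}.$$

The mixture $J^{-1}\sum_{j=1}^JP_j$ therefore has $\chi^2$-divergence from $P_0$ at most $3e^{K^2}/J=3/\sqrt J$, which tends to zero.

Let $A=\{|F^0(\hat v)-\bar\alpha|<\theta_1/4\}$. If $P_0(A)\le1/2$, the claim holds under $P_0$, where $\rho=N^{-1/2}$. Otherwise $P_j(A)\ge3/8$ for some $j\ge1$ once $m$ is large. On $A$, (7) gives $\Delta\ge\theta_j/4$ under $P_j$. By (6), $\rho^2\le8\cdot4^j/m$ with probability at least $7/8$. Hence $\Delta\ge K\sigma\rho/(4\sqrt8)$ with probability at least $1/4$. Since $K$ is of order $\sqrt{\log\log m}$, the proof is complete. □
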